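# The Price of a Matching Decomposition in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

MATCHA runs decentralized SGD by splitting a network of maximal degree $\Delta$ into at most $\Delta+1$ disjoint matchings and then optimizing how often each is activated. This paper asks how much is lost in the first step, even if the decomposition is chosen as well as possible. We compare algebraic connectivity per unit of communication time against that of the best distribution over all matchings. With $\Delta+s$ matchings, the worst-case loss is $\Theta(\log\Delta+\Delta/s)$. On some networks, every $(\Delta+1)$-decomposition loses a factor linear in the number of workers, and one more matching removes that loss. With $2\Delta$ or more matchings, the worst-case loss is $(\tfrac12+o(1))\ln\Delta$. A simple polynomial-time strategy comes within a factor $4+o(1)$ of this bound.

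## 1 Introduction

In decentralized training, workers average their models with their neighbors, and links that share no worker can operate simultaneously. MATCHA, due to Wang et al. [1], exploits this in two stages. It first partitions the links into matchings by an edge coloring. It then gives each matching an activation probability, so as to maximize the algebraic connectivity $\lambda_2$ of the expected topology.

**Does the Decomposition Matter?** In [1], any decomposition is allowed, and the suggested one has at most $\Delta+1$ matchings. Using few matchings is sensible when all of them run in every iteration. Under sampling, however, a rarely used matching costs almost nothing. The real restriction is that all links of one color share one probability. We determine the price of this restriction.

**Main Contributions.**

1. **Near-Minimum Colorings Can Be Very Slow.** With $\Delta+s$ matchings, the best decomposition can lose a factor $\Omega(\Delta/s)$. For $s=1$, this happens on a network with $4\Delta-2$ workers, on which $\Delta+2$ matchings give a constant spectral gap (Theorem 3).

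2. **A Simple Order-Optimal Strategy.** Computing link weights before coloring loses at most $2\ln s+2(\Delta+1)/(s+1)$ on every network (Theorem 1). The training loop is unchanged.

3. **The Sharp Price.** With sufficiently many matchings, the worst-case loss is $(\frac12+o(1))\ln\Delta$ (Theorems 2 and 3). This is the main result. The lower bound holds on planar bipartite networks, however many matchings are allowed.

4. **Consequences for Consensus.** Up to absolute constants, the same losses appear in MATCHA's spectral norm per unit time. Tuning the budget or the mixing weight cannot repair them (Theorem 4).

**Connection to Topology Design and Edge Coloring.** Our benchmark is the optimum of the fastest-mixing and randomized-gossip programs of Boyd et al. [2, 3]. Successors of MATCHA design other families of subgraphs or Laplacians to sample from [4, 5]. We know of no earlier determination of what the best decomposition achieves against this benchmark. Uniform probabilities give the immediate bound $\Delta+1$ on the loss.

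For fixed link weights, minimizing the sum over colors of the heaviest weight is the max edge-coloring problem [6, 7]. The greedy step in Section 3 is the algorithm of Kesselman and Kogan [6]. Our problem differs in that the weights may change, provided that $\lambda_2$ survives.

**Connection to Spectral Rounding.** Lau and Zhou [8] round fractional solutions while keeping a spectral lower bound. Their one-sided theorem has an additive error proportional to the dimension in each linear constraint. We need a dimension-free error and an exact leading term, and Lemma 4 provides both. Its proof combines the constraint dropping of Beck and Fiala [9] with a resolvent barrier [10], and was suggested by Bansal's sub-isotropic rounding [11]. Related curvature arguments drive the recent algorithms for the Kadison–Singer problem [12, 13].

## 2 Problem Formulation and Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $m\ge2$ nodes and maximal degree at most $\Delta$, where $\Delta\ge3$. For $e=uv$, let $b_e=\mathbf e_u-\mathbf e_v$. Nonnegative weights $w$ have Laplacian $L_w=\sum_e w_eb_eb_e^\top$. The *load* of a node is the total weight of its edges. We call $w$ a *fractional matching* if every load is at most $1$.

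**Matching Decomposition Sampling.** A decomposition $\mathcal D$ partitions $\mathcal E$ into matchings $\mathcal E_1,\dots,\mathcal E_M$, with Laplacians $L_1,\dots,L_M$. MATCHA mixes with
$$W^{(k)}=I-\alpha\sum_j B_j^{(k)}L_j,$$
where the $B_j^{(k)}$ are independent Bernoulli$(p_j)$ variables. Its error bound depends on the network through
$$\rho=\big\|\mathbb E[W^{(k)\top}W^{(k)}]-\tfrac1m\mathbf 1\mathbf 1^\top\big\|.$$

**Communication Time Model.** As in [1], one matching takes one unit of time, so an iteration takes expected time $\bar t=\sum_jp_j$. The best connectivity per unit time available from $\mathcal D$ is
$$\gamma(\mathcal D)=\max\Big\{\lambda_2\Big(\sum_jp_jL_j\Big):\ p\ge0,\ \sum_jp_j=1\Big\}.$$
Let $\gamma_M(\mathcal G)$ be its maximum over decompositions into at most $M$ matchings.

**The Price of a Decomposition.** Define
$$\gamma(\mathcal G)=\max\{\lambda_2(L_w): w\text{ a fractional matching}\},\qquad 
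\Pi(\Delta,s)=\sup_{\mathcal G}\frac{\gamma(\mathcal G)}{\gamma_{\Delta+s}(\mathcal G)}$$
for $s\in\{1,2,\dots,\infty\}$. Always $\gamma_M(\mathcal G)\le\gamma(\mathcal G)\le2$.

The edge marginals of a random matching form a fractional matching. On bipartite graphs, every fractional matching arises in this way. All our lower-bound examples are bipartite, so our bounds also hold when the benchmark is the best distribution over matchings.

**Preliminaries from Graph Theory.** A decomposition into at most $\Delta+1$ matchings can be found in polynomial time [14]. For nonzero weights $y\ge0$, put $\operatorname{cost}(\mathcal D,y)=\sum_j\max_{e\in\mathcal E_j}y_e$. Taking $p_j$ proportional to the $j$-th maximum gives
$$\gamma(\mathcal D)\ge\lambda_2(L_y)/\operatorname{cost}(\mathcal D,y).\tag{1}$$

## 3 A Simple Strategy: Weigh First, Color Second

Fix an integer $s\ge1$. The following steps are run once, before training.

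**Step 1: Computing Link Weights.** Solve the semidefinite program defining $\gamma(\mathcal G)$, and call the solution $w$.

**Step 2: Coloring Heavy Links First.** Visit the edges in decreasing order of $w_e$, and give each the smallest color that is free at both endpoints.

**Step 3: Packing the Remaining Links.** Keep colors $1,\dots,s-1$. Recolor all other edges with at most $\Delta+1$ new colors.

**Theorem 1.** *The resulting decomposition has at most $\Delta+s$ matchings, and*
$$\frac{\gamma(\mathcal G)}{\gamma(\mathcal D)}\le 2\ln s+\frac{2(\Delta+1)}{s+1}.$$

In particular, $2\Delta$ matchings suffice for a loss of at most $2\ln\Delta+2$. The proof is in Appendix A.

## 4 Further Optimizing the Decomposition

The strategy above gives every link at least its prescribed weight $w_e$. For general $w$, this approach cannot cost less than $\ln\Delta$. Indeed, take disjoint stars with $j=1,\dots,\Delta$ edges of weight $1/j$. The $j$-th heaviest color then has weight at least $1/j$.

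One can do better by letting some links fall below their optimal weights while others compensate.

**Theorem 2 (Sharp Upper Bound).** *For every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that, for all $\mathcal G$ and $s$,*
$$\frac{\gamma(\mathcal G)}{\gamma_{\Delta+s}(\mathcal G)}\le\Big(\frac12+\varepsilon\Big)\ln\Delta+\frac{3\Delta}{s}+C_\varepsilon .$$
*If $s\ge C_\varepsilon/\gamma(\mathcal G)$, the ratio is also at most $(\frac12+\varepsilon)\ln(1/\gamma(\mathcal G))+C_\varepsilon$.*

This is an existence theorem, and we make no claim about running time. The proof is in Appendix B.

**Why One Half?** Suppose that color $j$ has weight $1/(2j)$, and that edge $e$ receives a uniformly random color between $1$ and $1/w_e$. Then each node uses each color at most about once on average. The expected *resistance* of $e$ is about $1/w_e$, as it was before.

However, $\lambda_2$ is a worst-case quantity, and average resistances do not control it. The proof measures each link's sensitivity by a number $\tau_e$ and shrinks its color range by the factor $(2+\tau_e)/3$. At all but boundedly many nodes, the light links satisfy $\sum w_e\tau_e\le1+O(\varepsilon)$. The correction is therefore asymptotically free.

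## 5 Lower Bounds and Error Convergence Analysis

**Theorem 3 (Lower Bounds).**

*(a) If $1\le s\le\Delta/4$, there is a bipartite graph of maximal degree $\Delta$ on $2(s+1)\Delta-2s$ nodes with*
$$\gamma_{\Delta+s}(\mathcal G)\le\frac3\Delta,\qquad\gamma_{\Delta+2s}(\mathcal G)\ge\frac1{20s}.$$

*(b) $\Pi(\Delta,\infty)\ge\frac12\ln\Delta-7$, even when the supremum is restricted to planar bipartite graphs.*

**Corollary 1 (Price of a Decomposition).** *Uniformly in $\Delta$ and $s$,*
$$\Pi(\Delta,s)=\Theta(\ln\Delta+\Delta/s).$$
*If $\Delta\to\infty$ and $\Delta/s=o(\ln\Delta)$, then $\Pi(\Delta,s)=(\frac12+o(1))\ln\Delta$.*

Both statements are proved in Appendix C. The next theorem, proved in Appendix D, transfers them to the mixing matrices.

**Theorem 4 (Spectral Norm per Unit Time).** *Fix $\mathcal D$. For all activation probabilities and all $\alpha$,*
$$1-\rho\le2\bar t\,\gamma(\mathcal D).$$
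*For every $0<\bar t\le1$, some choice achieves $1-\rho\ge\bar t\,\gamma(\mathcal D)/4$. Moreover, if $\rho<1$ and $\bar t\gamma(\mathcal D)\le1$, then some unit vector $x\perp\mathbf 1$ satisfies*
$$\mathbb E\|W^{(k)}\cdots W^{(1)}x\|^2\ge(1-\bar t\gamma(\mathcal D))^{2k}\quad\text{for all }k.$$

The last inequality shows that a small $\gamma(\mathcal D)$ slows actual consensus, in addition to weakening the error bound.

**Dependence on the Number of Matchings.** Take $s=1$ in Theorem 3(a). Every decomposition into at most $\Delta+1$ matchings has $(1-\rho)/\bar t\le6/\Delta$, at every budget. A decomposition into $\Delta+2$ matchings achieves $(1-\rho)/\bar t\ge1/80$. For comparison, the heterogeneity term in [1, Theorem 2] grows as $(1-\rho)^{-2}$ when $\rho\to1$.

## 6 Concluding Remarks

The decomposition is a substantial design choice in matching-based training. A near-minimum coloring can cost a factor of order $\Delta$. Additional colors reduce the worst-case loss to $(\frac12+o(1))\ln\Delta$, and no further. A sampler that avoids this last factor on all networks must use overlapping matchings. The leading constant of the $\Delta/s$ term remains open, as does the complexity of approximating the best decomposition of a given network.

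## A Proof of Theorem 1

An edge $e$ that receives color $j$ in Step 2 meets at least $j-1$ other edges of weight at least $w_e$. Adding the loads of its endpoints gives $(j+1)w_e\le2$. Hence
$$\operatorname{cost}(\mathcal D,w)\le\sum_{j=1}^{s-1}\frac2{j+1}+\frac{2(\Delta+1)}{s+1}\le2\ln s+\frac{2(\Delta+1)}{s+1}.$$
Apply (1). ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Fix $0<\varepsilon\le1/30$ and put $\delta=(\varepsilon/4)^2$. The symbol $C_\varepsilon$ denotes constants that depend only on $\varepsilon$. We use the following result.

**Kyng–Luh–Song Theorem** [15, Theorem 1.4]. *Let $\xi_i$ be finitely many independent, finitely supported real random variables, and let $u_i$ be vectors. Some outcome satisfies*
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^\top)^2\Big\|^{1/2}.$$

### B.2 Lemmas

The first lemma is a standard sparsification by leverage scores.

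**Lemma 1.** *There is a fractional matching $w$ with $\lambda:=\lambda_2(L_w)\ge(1-2\varepsilon)\gamma(\mathcal G)$ such that $w_eb_e^\top L_w^+b_e\ge\delta/2$ whenever $w_e>0$. Its support has maximal degree at most $4/(\delta\lambda)$. The nodes can be ordered so that each has at most $\kappa=\lceil4/\delta\rceil$ earlier neighbors in the support.*

*Proof.* Let $w^*$ be optimal, with Laplacian $L_*$. On its support, put
$$u_e=\sqrt{w_e^*}\,(L_*^{+})^{1/2}b_e,\qquad q_e=\min\{1,\|u_e\|^2/\delta\}.$$
Let $\xi_e$ equal $1/q_e$ with probability $q_e$, and $0$ otherwise. Then $\operatorname{Var}(\xi_e)\|u_e\|^2\le\delta$ and $\sum u_eu_e^\top\preceq I$. So some outcome $w'_e=\xi_ew_e^*$ satisfies
$$(1-\varepsilon)L_*\preceq L_{w'}\preceq(1+\varepsilon)L_*.$$
Every retained edge has $w'_eb_e^\top L_*^+b_e=\|u_e\|^2/q_e\ge\delta$. Since loads are diagonal entries, $w=w'/(1+\varepsilon)$ satisfies the first assertion.

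From $b_e^\top L_w^+b_e\le2/\lambda$ we get $w_e\ge\delta\lambda/4$ on the support, which bounds the degrees.

For a nonempty node set $U$, consider the vectors $\sqrt{w_e}(L_w^+)^{1/2}b_e$ with $e\subseteq U$. They span fewer than $|U|$ dimensions, and their outer products sum to at most $I$. Taking traces shows that $U$ contains fewer than $2|U|/\delta$ support edges. Repeatedly removing a node of minimum degree gives the ordering, in reverse. ∎

Fix this $w$, and write
$$L=L_w,\qquad z=(1-\varepsilon)\lambda,\qquad\tau_e=w_e\,b_e^\top(L-zI)^{-1}b_e .$$
On $\mathbf 1^\perp$ we have $L^+\preceq(L-zI)^{-1}\preceq L^+/\varepsilon$. Thus $\delta/2\le\tau_e\le1/\varepsilon$ on the support.

Call $e$ *light* if $0<w_e\le\varepsilon^2$. Call a node $v$ *exceptional* if
$$\sum_{e\ni v,\ e\text{ light}}w_e\tau_e>1+9\varepsilon.$$

**Lemma 2.** *There are at most $C_\varepsilon$ exceptional nodes.*

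*Proof.* Let $U\neq\varnothing$ be the set of exceptional nodes, and write
$$L=\begin{pmatrix}L_U&-N^\top\\-N&L_0\end{pmatrix}.$$
Here $N$ is entrywise nonnegative, and the possibly empty block $L_0$ is positive definite. By interlacing, $L_0$ has at most one eigenvalue below $\lambda$. If there is one, call it $\mu_1$ and let $\psi$ be its unit eigenvector. Otherwise omit all terms involving $\psi$ below.

Let $\widetilde G\succeq0$ equal $(L_0-zI)^{-1}$ on $\psi^\perp$ and $0$ on $\psi$.

*Comparison with $\widetilde G$.* The matrices $(L-zI)^{-1}$ and $0\oplus\widetilde G$ agree on all vectors $(0,g)$ with $g\perp\psi$ and $N^\top\widetilde Gg=0$. So their difference has rank at most $2|U|+1\le3|U|$.

Let $B$ have columns $\sqrt{w_e}b_e$, and set
$$S=B^\top(L-zI)^{-1}B,\qquad\widetilde S=B^\top(0\oplus\widetilde G)B.$$
Since $S\preceq I/\varepsilon$ and $\widetilde S\succeq0$, the positive eigenvalues of $S-\widetilde S$ sum to at most $3|U|/\varepsilon$. In the next sum, each $\tau_e=S_{ee}$ has a coefficient in $[0,2\varepsilon^2]$. Hence
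$$\sum_{v\in U}\ \sum_{e\ni v,\ e\text{ light}}w_e\tau_e\le6\varepsilon|U|+\sum_{v\in U,\ u\notin U}N_{uv}^2\widetilde G_{uu}.\tag{2}$$

*Positivity.* Let $T=\ln(1/\varepsilon)/(\varepsilon\lambda)$ and $\varphi(\mu)=\int_0^Te^{(z-\mu)t}\,dt$. Comparing eigenvalues gives
$$(1-\varepsilon)\widetilde G\preceq\varphi(L_0)\preceq\widetilde G+\varphi(\mu_1)\psi\psi^\top .$$
The matrix $\varphi(L_0)$ is entrywise nonnegative, because $e^{-tL_0}$ is. With $K=N^\top\widetilde GN$, it follows that
$$(1-\varepsilon)\sum_{v,u}N_{uv}^2\widetilde G_{uu}\le\operatorname{tr}N^\top\varphi(L_0)N\le\operatorname{tr}K+\varphi(\mu_1)\|N^\top\psi\|^2.\tag{3}$$

*Bounding the right side.* Since $L\succeq0$, we have $N^\top L_0^{-1}N\preceq L_U\preceq2I$. This gives $K\preceq(2/\varepsilon)I$ and $\|N^\top\psi\|^2\le2\mu_1$. Also $\mu_1\varphi(\mu_1)\le e^{zT}\le\varepsilon^{-1/\varepsilon}$.

For $f=(x,\widetilde GNx)$, we have
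$$f^\top(L-zI)f=x^\top(L_U-zI-K)x .$$
The matrix $L-zI$ has exactly one negative eigenvalue. So $L_U-K$ has at most one, and that eigenvalue is at least $-2/\varepsilon$. Thus
$$\operatorname{tr}K\le\operatorname{tr}L_U+2/\varepsilon\le|U|+2/\varepsilon.$$
Now (2) and (3) give $(1+9\varepsilon)|U|\le(1+8\varepsilon)|U|+C_\varepsilon$. ∎

The next lemma constructs a random multiplier for one edge. The condition $\sum\chi=0$ in its proof has the form of the effective-medium equation for resistor networks [16].

**Lemma 3.** *There is an integer $n=n(\varepsilon)$ with the following property. For each $\tau\in[\delta/2,1/\varepsilon]$, there is a random variable $Y$ with $\mathbb EY=1$ and*
$$\mathbb E\big[(1+\tau(Y-1))\mathbf 1_{Y\ge t}\big]\le\frac{(1+\varepsilon)(2+\tau)}{6t}\qquad\text{for all }t>0.$$
*It takes $n$ values, all in an interval $[y_0,ny_0]$ with $0<y_0\le1/\varepsilon$.*

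*Proof.* Put
$$a=\tau-1,\qquad r_0=\frac6{a+3},\qquad\chi(r)=\frac{1-r}{1+a(1-r)}.$$
The denominator of $\chi$ equals $\tau$ at $0$ and $(a^2-2a+3)/(a+3)$ at $r_0$. So it is positive on $[0,r_0]$, and $\chi$ is strictly decreasing there.

We claim that $\int_0^{r_0}\chi\ge0$. For $a=0$, the integral is zero. In general,
$$f(a):=a^2\int_0^{r_0}\chi=\frac{6a}{a+3}-\ln\frac{(1+a)(a+3)}{a^2-2a+3},$$
and differentiation gives
$$f'(a)=\frac{24a^3}{(a+3)^2(1+a)(a^2-2a+3)}.$$
Thus $f(a)\ge f(0)=0$ for $a>-1$, which proves the claim.

Let $c_0=r_0/(1+\varepsilon)$. Then $\int_0^1\chi(c_0u)\,du>0$. The integrand is jointly continuous in $(\tau,u)$ on a compact set. So a single $n$ gives $\sum_{i=1}^n\chi(c_0i/n)>0$ for all the values of $\tau$ considered.

Increase $c$ from $c_0$ until $\sum_i\chi(ci/n)=0$. This happens while all denominators are still positive. For $a>0$, the last term tends to $-\infty$ as $c\uparrow1+1/a$. For $a\le0$, the denominators never vanish, and all terms are negative once $c>n$.

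Let $r_i=ci/n$, and let $Y=1/r_i$ with probability
$$\pi_i=\frac{1}{n\,(1+\tau(1/r_i-1))}=\frac{1-\tau\chi(r_i)}n>0 .$$
These probabilities sum to $1$, and $\mathbb E(Y-1)=\frac1n\sum_i\chi(r_i)=0$. The expectation in the lemma equals
$$\frac1n\#\{i:r_i\le1/t\}\le\frac1{c_0t}.$$
Finally, $y_0=1/c\le1/c_0\le1/\varepsilon$. ∎

The last lemma makes all these random choices simultaneously.

**Lemma 4 (Rounding).** *Let $A\succ0$. For $e$ in a finite set $F$, let $b_e\ne0$ be a vector and put $R_e=b_e^\top A^{-1}b_e$. Let $\xi_e$ have mean zero and take at most $n$ values, in an interval of length $D_e>0$.*

*Consider finitely many constraints $k$, each given by a set $F_k\subseteq F$ and thresholds $t_{ek}$. Suppose that each $e$ lies in at most $d$ of the sets, where $d\ge1$.*

*For every $0<\eta\le1$, there are outcomes $\xi_e^*$ such that $A+\sum_e\xi_e^*b_eb_e^\top\succ0$ and, for every $k$,*
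$$\#\{e\in F_k:\xi_e^*\ge t_{ek}\}\le\sum_{e\in F_k}\Big(\mathbb E\big[(1+R_e\xi_e)\mathbf 1_{\xi_e\ge t_{ek}}\big]+\eta\sqrt n\,D_eR_e\Big)+\frac{36d}{\eta^2}+1 .$$

*Proof.* A *state* $\pi$ assigns to each $e$ a distribution $\pi_e$ on its possible values, subject to
$$A(\pi)=A+\sum_e(\mathbb E_{\pi_e}\xi_e)b_eb_e^\top\succ0.$$
For a state, put
$$G=A(\pi)^{-1},\qquad g_e=b_e^\top Gb_e,\qquad h_e=\eta D_e\Big(\sum_i\sqrt{\pi_e(i)}-1\Big),$$
and define
$$\Phi_k(\pi)=\sum_{e\in F_k}\Big[\Pr\nolimits_{\pi_e}(\xi_e\ge t_{ek})+\big(\operatorname{Cov}_{\pi_e}(\xi_e,\mathbf 1_{\xi_e\ge t_{ek}})+h_e\big)g_e\Big].$$
All terms are nonnegative. If $\pi_e$ is a point mass, its bracket is the indicator being counted. The given distributions form the initial state, at which $\Phi_k$ is at most the sum in the lemma.

Call $e$ *alive* if $\pi_e$ is not a point mass. Call $k$ *active* if $F_k$ has more than $36d/\eta^2$ alive members.

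**Claim.** Suppose that some $e$ is alive, and let $\omega>0$. There is a state whose supports are contained in the current ones, with at least one strictly smaller, and in which each currently active $\Phi_k$ has increased by at most $\omega$.

The claim implies the lemma. Apply it repeatedly with $\omega=1/(n|F|)$. After at most $n|F|$ rounds, nothing is alive. When $k$ is first inactive, $\Phi_k$ has risen by at most $1$. At that time, $\Phi_k$ bounds the count among the settled members, and at most $36d/\eta^2$ other members remain.

*Setting up the claim.* Let $N$ be the number of alive elements. Fewer than $\eta^2N/36$ constraints are active. Let $c_k$ be their current values. Over states with supports contained in the current ones, minimize
$$\Psi=\theta\operatorname{tr}G+\sum_{k\text{ active}}(\Phi_k-c_k)_+^3 ,$$
where $\theta>0$ is so small that the current value of $\Psi$ is at most $\omega^3$. The minimum is attained, since a bound on $\operatorname{tr}G$ keeps $A(\pi)$ away from singularity. At the minimizer, $\Phi_k\le c_k+\omega$ for all active $k$.

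Suppose, for a contradiction, that no support has shrunk. For each alive $e$, choose two values in its support, at distance $a_e\in(0,D_e]$. Let $x_e$ be the mass moved from the lower value to the higher one. At $x=0$, the function $\Psi$ has zero gradient and positive semidefinite Hessian.

Fix the numbers $\nu_k=3(\Phi_k-c_k)_+^2$ at the minimizer, and set
$$\mathcal L=\theta\operatorname{tr}G+\sum_{k\text{ active}}\nu_k\Phi_k.$$
Then $\nabla\mathcal L(0)=0$. The Hessians of $\mathcal L$ and $\Psi$ differ by one matrix of rank at most one per active constraint. Consequently,
$$\nabla^2\mathcal L(0)\text{ has fewer than }\eta^2N/36\text{ negative eigenvalues.}\tag{4}$$

*The diagonal of the Hessian.* Write
$$\mathcal L(x)=\text{const}+\theta\operatorname{tr}G(x)+\sum_{e\text{ alive}}\big[\beta_ex_e+u_e(x_e)g_e(x)\big].$$
Here, with sums over the active $k$ for which $e\in F_k$,
$$\Lambda_e=\sum_k\nu_k,\qquad u_e=\sum_k\nu_k\operatorname{Cov}(\xi_e,\mathbf 1_{\xi_e\ge t_{ek}})+\Lambda_eh_e .$$
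The coefficient $\beta_e\in[0,\Lambda_e]$ is the sum of those $\nu_k$ whose thresholds separate the two chosen values. Differentiating the covariances twice gives
$$u_e''=-2a_e\beta_e+\Lambda_eh_e''.$$

From now on, all coefficients are evaluated at $x=0$. Put
$$X=\theta I+\sum_eu_eb_eb_e^\top,\qquad Z=\sum_ea_ex_eb_eb_e^\top.$$
Stationarity says that
$$\beta_e+u_e'g_e=a_e\,b_e^\top GXGb_e.\tag{5}$$
The right side is positive, so $\Lambda_e>0$ for every alive $e$. The quadratic Taylor term of $\mathcal L$ is
$$Q(x)=\operatorname{tr}(XGZGZG)-\sum_eu_e'x_e\,b_e^\top GZGb_e+\tfrac12\sum_eu_e''g_ex_e^2.$$
By (5), the coefficient of $x_e^2$ is
$$g_e\big(a_e\beta_e+\tfrac12u_e''\big)=-\sigma_e,\qquad\text{where }\sigma_e=\tfrac12\Lambda_e|h_e''|g_e>0.$$

*A lower bound on the Hessian.* By Cauchy–Schwarz,
$$\operatorname{tr}(XGZGZG)\ge\sum_eu_e\,b_e^\top GZGZGb_e\ge\sum_e\frac{u_e}{g_e}(b_e^\top GZGb_e)^2.$$
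Completing the square for each $e$ gives
$$Q(x)\ge-\sum_e\Big(\frac{(u_e')^2}{4u_e}g_e+a_e\beta_eg_e+\sigma_e\Big)x_e^2.\tag{6}$$

Let $q\le1/2$ be the smaller of the two chosen masses of $\pi_e$. Then
$$h_e\ge\eta D_e(\sqrt q-q)\ge\frac{\eta D_e\sqrt q}4,\qquad|h_e'|\le\frac{\eta D_e}{2\sqrt q},\qquad|h_e''|\ge\frac{\eta D_e}{4q^{3/2}}.$$
Each covariance has derivative at most $2D_e$ in absolute value. Hence
$$|u_e'|\le\frac{2\Lambda_eD_e}{\sqrt q},\qquad u_e\ge\frac{\Lambda_e\eta D_e\sqrt q}4,\qquad\sigma_e\ge\frac{\Lambda_e\eta D_eg_e}{8q^{3/2}}.$$
The bracket in (6) is therefore at most $(32/\eta^2+3/\eta+1)\sigma_e\le36\sigma_e/\eta^2$.

In the coordinates $\sqrt{\sigma_e}\,x_e$, the form $Q$ has trace $-N$, and all its eigenvalues are at least $-36/\eta^2$. So it has at least $\eta^2N/36$ negative eigenvalues. This contradicts (4) and proves the claim. ∎

### B.3 Proof of the Theorem

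**Choosing New Weights.** Let $F$ be the set of light edges with no exceptional endpoint. For $e\in F$, take $Y_e$ from Lemma 3 with $\tau=\tau_e$. We apply Lemma 4 on the space $\mathbf 1^\perp$, with
$$A=L-zI,\qquad\xi_e=w_e(Y_e-1),\qquad D_e=nw_e/\varepsilon,\qquad\eta=\varepsilon^4/n^{5/2}.$$
Then $R_e\xi_e=\tau_e(Y_e-1)$ and $D_eR_e\le n/\varepsilon^2$.

For each node $v$ and each integer power $t$ of $1+\varepsilon$, one constraint counts the events $w_eY_e\ge t$. It contains the edges $e\in F$ at $v$ for which this event is neither certain nor impossible. Each edge lies in at most $d=2(1+\log_{1+\varepsilon}n)$ constraints, so only finitely many are nonempty. Each member has $w_e\ge\varepsilon t/n$, so the constraint has at most $n/(\varepsilon t)$ members.

Let $y_e=w_e+\xi_e^*$ on $F$, and $y_e=w_e$ elsewhere. Then all $y_e\le C_\varepsilon$, and
$$\lambda_2(L_y)>z\ge(1-3\varepsilon)\gamma(\mathcal G).\tag{7}$$

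For a certain or impossible event, the indicator equals the corresponding expectation in Lemma 4. Thus, at every nonexceptional node $v$ and every power $t$,
$$\#\{e\in F:e\ni v,\ y_e\ge t\}\le\frac{1+\varepsilon}{6t}\sum_{e\in F,\,e\ni v}w_e(2+\tau_e)+\frac\varepsilon t+C_\varepsilon .$$
The sum is at most $3+9\varepsilon$. The node $v$ has at most $C_\varepsilon$ other support edges, since at most $\varepsilon^{-2}$ are not light and Lemma 2 bounds the number leading to exceptional nodes.

Rounding an arbitrary $t>0$ down to a power of $1+\varepsilon$, we obtain an integer $K_0=K_0(\varepsilon)$ such that
$$\#\{e\ni v:y_e\ge t\}\le\frac{1/2+4\varepsilon}{t}+K_0.$$
So for $i>K_0$, the $i$-th largest weight at a nonexceptional node is at most $(1/2+4\varepsilon)/(i-K_0)$. At an exceptional node, the weights are unchanged and the $i$-th largest is at most $1/i$.

**Coloring the Support.** Let $\Delta'\le\min\{\Delta,C_\varepsilon/\gamma(\mathcal G)\}$ be the maximal degree of the support. Process the nodes in the order of Lemma 1. At $v$, color the support edges to later nodes in decreasing order of $y$, each with the smallest free color.

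Suppose that $vu$ is such an edge and has rank $i$ among all support edges at $v$. It meets at most $i-1+\kappa$ colored edges at $v$, and at most $\kappa$ at $u$. So its color is at most $i+2\kappa$. In particular, at most $\Delta'+2\kappa$ colors are used.

Put $K_1=K_0+2\kappa$. An edge of color $j>K_1$ with no exceptional endpoint has weight at most $(1/2+4\varepsilon)/(j-K_1)$. The edges at exceptional nodes have total weight at most $C_\varepsilon$. Hence the maxima of the color classes sum to at most
$$(1/2+4\varepsilon)\ln\Delta'+C_\varepsilon.\tag{8}$$
Also, every edge of color $j>K_1$ has weight at most $1/(j-K_1)$.

**Limiting the Number of Matchings.** Keep the colors below $s$, and recolor all other edges of $\mathcal G$ with at most $\Delta+1$ new colors.

If $s\ge2K_1$, this adds at most $2(\Delta+1)/s$ to (8). By (1) and (7),
$$\frac{\gamma(\mathcal G)}{\gamma_{\Delta+s}(\mathcal G)}\le\Big(\frac12+O(\varepsilon)\Big)\ln\Delta+\frac{3\Delta}s+C_\varepsilon .$$
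If $s<2K_1$, the same bound follows from Theorem 1.

Finally, if $s\ge C_\varepsilon/\gamma(\mathcal G)$ for a sufficiently large constant, then $s>\Delta'+2\kappa$. Only edges of weight zero are recolored, and (8) gives the second assertion. Rescaling $\varepsilon$ completes the proof. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3(a)

Let $k=2s\le\Delta/2$. Take a complete bipartite *core* with sides $P$ and $Q$, where $|P|=\Delta$ and $|Q|=\Delta-k$. Attach $k$ leaves to each node of $P$.

**With $\Delta+s$ Matchings.** Pad the decomposition with empty matchings if necessary, and order it so that $p_1\ge p_2\ge\cdots$, with $\sum p_j=1$. Put $t=\lceil\Delta/2\rceil-1$.

Every edge meets $P$, so the first $t$ matchings contain at most $t\Delta$ edges. Every node of $Q$ has degree $\Delta$, so it misses at most $s$ of these matchings. They therefore contain at most
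$$t\Delta-(t-s)(\Delta-k)=tk+s(\Delta-k)<k\Delta$$
leaf edges. Some leaf edge thus has weight at most $p_{t+1}\le2/\Delta$. Testing on the centered indicator of that leaf gives
$$\lambda_2\le\frac m{m-1}\cdot\frac2\Delta\le\frac3\Delta.$$

**With $\Delta+2s$ Matchings.** Split the core into $\Delta$ matchings of probability $1/(2\Delta)$. Split the leaf edges into $k$ matchings of probability $1/(2k)$. The weighted core has algebraic connectivity $(\Delta-k)/(2\Delta)\ge1/4$.

Shift a test vector $f$ to have mean zero on the core. Let $E_{\rm core}$ and $E_{\rm leaf}$ be the two parts of its weighted energy. For a leaf $u$ attached to $v$, use $f_u^2\le2(f_u-f_v)^2+2f_v^2$. This gives
$$\|f\|^2\le4kE_{\rm leaf}+4(2k+1)E_{\rm core}\le10k(E_{\rm leaf}+E_{\rm core}).$$
Hence $\lambda_2\ge1/(20s)$. ∎

### C.2 Proof of Theorem 3(b)

The construction is a recursive series-parallel one, in the spirit of the diamond graphs of metric embedding theory. Put
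$$n=\lfloor\Delta/2\rfloor,\qquad H=\sum_{j\le n}\frac1j,\qquad h=\frac H2-6.$$
Since $h\ge\frac12\ln\Delta-7$, it suffices to prove $\Pi(\Delta,\infty)\ge h$. We may assume that $h>1$.

A *gadget* $\mathcal N$ is a two-terminal series-parallel graph of maximal degree at most $\Delta$, together with a positive fractional matching $w$. Each terminal has a single edge, of weight $1/2$. We also require integer levels on the nodes that differ by one along every edge, so gadgets are bipartite.

Let $R_y(\mathcal N)$ be the effective resistance between the terminals under conductances $y$. Define
$$r(\mathcal N)=\inf_y\frac{R_y(\mathcal N)}{R_w(\mathcal N)},$$
where $y$ ranges over the weights induced by a decomposition and probabilities with $\sum p_j\le1$. Such weights remain admissible when restricted to a subgraph. A single edge is a gadget with $r=1/2$.

**Improving a Gadget.** Suppose that $1/2\le r=r(\mathcal N)<h$. Choose positive integers $a$ and $t$ such that
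$$Z=aR_w(\mathcal N)/2^t\in[8\Delta^4,16\Delta^4].$$
Build $\mathcal N'$ in three stages.

- A *strand* consists of two complete binary trees of depth $t$, with edge weights $1/4$. Each pair of corresponding leaves is joined by $a$ copies of $\mathcal N$ in series.
- A *bundle of width $j$* consists of two *hubs* and $j$ strands. The two roots of each strand are joined to the respective hubs by *end edges* of weight $1/(2j)$.
- Let $\Lambda=n!$. For $j=1,\dots,n$ in turn, place $\Lambda/j+1$ bundles of width $j$ in series, identifying consecutive hubs. Add a terminal edge of weight $1/2$ at each end of the chain.

All degrees are at most $\Delta$ and all loads are at most $1$. Parallel parts are identical, so the levels extend consistently. Thus $\mathcal N'$ is a gadget.

Let $\sigma=\sum_j(\Lambda/j+1)/j\le3\Lambda$. A strand has $w$-resistance at most $Z+8$, so a bundle of width $j$ has $w$-resistance at most $4+(Z+8)/j$. Hence
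$$R_w(\mathcal N')\le\sigma Z+4\Lambda(H+8).\tag{9}$$

Now fix admissible weights $y$, with $p_1\ge p_2\ge\cdots$. Put $q_i=p_i+\Delta^{-2}$ for $i\le2n$, so that $\sum q_i\le1+1/\Delta$. The edges at a hub have distinct colors, so the $i$-th heaviest has conductance at most $q_i$.

By Rayleigh monotonicity, we may replace the resistance of that edge by $1/q_i\le\Delta^2$. This is consistent, because each end edge meets only one hub. Shorting the trees shows that we may also replace each strand by the resistance $x=rZ\ge4\Delta^4$.

A bundle now consists of $j$ parallel resistances $x+a_l$, with $0\le a_l\le2\Delta^2$. Let $\bar a$ be the mean of the $a_l$. Since $a_l^2\le x$,
$$\frac1{x+a_l}\le\frac1x\Big(1-\frac{a_l}x+\frac{a_l^2}{x^2}\Big)\le\frac1x\Big(1-\frac{a_l-1}x\Big).$$
So the bundle has resistance at least $(x+\bar a-1)/j$. There are $\Lambda/j$ hubs lying between two bundles of width $j$. Keeping only the end edges at these hubs gives
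$$R_y(\mathcal N')\ge\sigma rZ-\sigma+\Lambda\sum_{j=1}^n\frac1{j^3}\sum_{i=1}^{2j}\frac1{q_i}.\tag{10}$$

The double sum is bounded by a Hardy-type inequality. Use
$$\frac1{q_i}\ge2(i-1)H-(i-1)^2H^2q_i,\qquad\sum_{j\ge i/2}\frac1{j^3}\le\frac2{(i-1)^2}\quad(i\ge2).$$
The second inequality follows from convexity, by comparison with the integral from $(i-1)/2$. The double sum is therefore at least
$$H\sum_{j\le n}\frac{4j^2-2j}{j^3}-2H^2\sum_iq_i\ge4H^2-4H-2H^2(1+1/\Delta)\ge2H^2-5H.$$
With $E=4\Lambda(H+8)$, inequality (10) now gives
$$R_y(\mathcal N')\ge\sigma rZ+\Lambda(2H^2-8H)\ge r\sigma Z+hE.$$
Combining this with (9),
$$r(\mathcal N')\ge r+\frac{E}{\sigma Z+E}(h-r).$$
The fraction is bounded below by a positive number depending only on $\Delta$. Iterating the construction shows that $\sup_{\mathcal N}r(\mathcal N)\ge h$.

**From Resistance to Connectivity.** Fix a gadget with ratio $r$ and $w$-resistance $R$. Join $T$ copies in series. Identify each terminal with the root of a complete binary tree having $S=\Theta(T^2)$ nodes and edge weights $1/4$. The resulting graph is planar and bipartite, and it has $m=2S+O(T)$ nodes. Its weights still form a fractional matching.

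As $T\to\infty$, effective resistances are $O(\log T)$ within a tree and $TR+O(\log T)$ between the trees. They are $O(T)$ for the remaining $O(TS)$ pairs. Therefore
$$\frac1{\gamma(\mathcal G)}\le\operatorname{tr}L_w^+=\frac1m\sum_{u<v}R_w(u,v)=(1+o(1))\frac{STR}2 .$$

For admissible $y$, take the potential of least energy that equals $1$ on one tree and $-1$ on the other. Its energy is at most $4/(TrR)$. Its squared distance from the constant vectors is at least $2S$. So $\gamma_\infty(\mathcal G)\le2/(STrR)$. Letting $T\to\infty$ gives $\Pi(\Delta,\infty)\ge r$, and hence $\Pi(\Delta,\infty)\ge h$. ∎

### C.3 Proof of Corollary 1

Theorem 3 gives
$$\Pi(\Delta,s)\ge\max\{1,\ \tfrac12\ln\Delta-7,\ \Delta/(60s)\},$$
where the last bound is trivial for $s>\Delta/4$. Theorem 2 supplies the matching upper bounds. ∎

## D Proof of Theorem 4

Write $\overline L=\sum_jp_jL_j$, so that $\lambda_2(\overline L)\le\bar t\gamma(\mathcal D)$. The upper bound on $1-\rho$ is trivial if $\rho\ge1$, so assume that $\rho<1$.

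Then $\mathbb E\operatorname{tr}(W^{(k)})^2<m$. For the sampled Laplacian $L^{(k)}=\sum_jB^{(k)}_jL_j$, this reads
$$\alpha^2\,\mathbb E\operatorname{tr}(L^{(k)})^2<2\alpha\,\mathbb E\operatorname{tr}L^{(k)}.$$
An unweighted Laplacian $L$ with degrees $d_v$ has $\operatorname{tr}L^2=\sum_vd_v(d_v+1)\ge2\operatorname{tr}L$. Hence $0<\alpha<1$.

Let $x\perp\mathbf 1$ be a unit eigenvector for $\lambda_2(\overline L)$. Independence and Jensen's inequality give
$$\mathbb E\|W^{(k)}\cdots W^{(1)}x\|^2\ge(1-\alpha\lambda_2(\overline L))^{2k}.$$
This proves the last assertion. Taking $k=1$ gives $\rho\ge1-2\bar t\gamma(\mathcal D)$.

For achievability, multiply an optimal probability vector for $\gamma(\mathcal D)$ by $\bar t\le1$, and set $\alpha=1/4$. Then $\|\overline L\|\le2$. Using $L_j^2=2L_j$, as in [1],
$$\mathbb E(W^{(k)})^2=I-2\alpha\overline L+\alpha^2\Big(\overline L^2+2\sum_jp_j(1-p_j)L_j\Big)\preceq I-\tfrac14\overline L .$$
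Thus $1-\rho\ge\bar t\gamma(\mathcal D)/4$. ∎
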